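\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
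\newcommand{\dist}{\mathrm{dist}}

\title{Reinforcement Learning with Adaptive Contexts, Certifiably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that serves a population faces a different environment in every episode. A linear contextual MDP describes each environment by an observed $d$-dimensional context, which may depend on everything that happened before. Two questions about this model have remained open: what the optimal regret is, and whether one algorithm can have both near-optimal regret and a near-optimal number of mistakes. We give a polynomial-time algorithm that announces, before each episode, a bound on the suboptimality of its policy. With $S$ states, $A$ actions and horizon $H$, this certificate exceeds $\epsilon$ only $\wt O(d^2S^2AH^2/\epsilon^2)$ times in an infinite run, for all $\epsilon$ at once, and the regret after $K$ episodes is $\wt O(dSH\sqrt{AK})$. For long horizons, $H\ge S^2$, we prove lower bounds that match up to logarithms: for certificates whenever $d\gtrsim\log(SA)$, and for regret and mistakes when also $d\le\sqrt{SA}$. For shorter horizons the regret of the same algorithm has leading term $\wt O(dH^{3/2}\sqrt{SAK})$, within $\wt O(H^{1/4})$ of optimal in this range of $d$. The previous upper and lower bounds differed by a factor $H\sqrt{dS}$.
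\end{abstract}

\section{Introduction}
\label{sec:intro}

A physician treats each patient once, yet becomes better with every case, because similar patients respond in similar ways. The patients are not a random sample: who comes next depends on how earlier treatments went. A good physician also knows when a case is unfamiliar, and says so before treating it. We would like a learning agent with the same abilities.

The standard model for this situation is the contextual Markov decision process (CMDP) \citep{abbasi2014,hallak2015}. Each episode begins with a context vector that determines the rewards and transitions of a finite MDP. In the basic version the dependence is linear. For example, the context may give the weights of a mixture of $d$ unknown MDPs \citep{modi2018}. An adversary chooses the contexts.

Even this version is not well understood. \citet{modi2020} proved an upper bound $\wt O(dSH^2\sqrt{AK})$ and a lower bound $\Omega(H\sqrt{dSAK})$ on the regret. They asked for the gap to be closed, and whether near-optimal regret and mistake bounds can hold together. Their own bound on the number of $\epsilon$-suboptimal episodes grows with $K$. \citet{dann2019} met the same obstacle for agents that certify their policies. Without contexts they bounded the number of large certificates, but with contexts they could bound only their sum. This leaves the following question.
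\begin{center}
\textbf{How many mistakes must an agent make when contexts are chosen adaptively,\\ and can it flag them in advance?}
\end{center}

We answer it, up to logarithmic factors, for long horizons and $\log(SA)\lesssim d\le\sqrt{SA}$. Table~\ref{tab:main} summarizes the results.

Our algorithm is optimistic and has three components. First, it estimates each transition probability by a regression weighted by an upper confidence bound on that probability. The resulting intervals control the law of a whole trajectory at no polynomial cost in $H$. Second, it blends these estimates with an unweighted regression, which saves a factor $\sqrt{S/H}$ when the horizon is short. Third, it runs the regressions at many levels of accuracy, each of which stores only finitely many samples, so that the mistake bound does not depend on $K$.

Our lower bound shows that the regret is linear in $d$, although the agent has only $SA$ state-action pairs to choose from. The adversary repeatedly presents a context that is aligned with the unknown parameter of one hidden pair. It does so through a coupling under which the context is exactly uniform given the past, so the context does not reveal which pair was chosen.

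\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
 & Regret & Number of $\epsilon$-mistakes\\
\hline
Upper bound, \citet{modi2020} & $dSH^2\sqrt{AK}$ & $d(d+S)S^2AH^5\epsilon^{-2}\,\mathrm{polylog}\,K$\\
Lower bound, \citet{modi2020} & $H\sqrt{dSAK}$ & \\
\hline
Theorem~\ref{thm:main} & $dSH\sqrt{AK}$ & $d^2S^2AH^2\epsilon^{-2}$\\
Theorem~\ref{thm:main}, second bound (leading term) & $dH^{3/2}\sqrt{SAK}$ & $d^2SAH^3\epsilon^{-2}$\\
Theorem~\ref{thm:lower}, $H\ge S^2$ & $dSH\sqrt{AK}$ & $d^2S^2AH^2\epsilon^{-2}$\\
Theorem~\ref{thm:lower}, $\log^2S\lesssim H\le S^2$ & $dH^{5/4}\sqrt{SAK}$ & $d^2SAH^{5/2}\epsilon^{-2}$\\
\hline
\end{tabular}
\caption{Bounds up to logarithmic factors. Our lower bounds are shown for $\log(SA)\lesssim d\le\sqrt{SA}$. Our entries in the last column also hold for the number of certificates above $\epsilon$, with no upper restriction on $d$.}
\label{tab:main}
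\end{table}

\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} defines the problem. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:con} lists what remains open. All proofs are in the appendix.

\section{Related Work}
\label{sec:rel}

Regret bounds for MDPs with adversarial side information go back to \citet{abbasi2014}. \citet{modi2018} introduced the mixture model and proved a mistake bound for one accuracy fixed in advance. The closest works are \citet{dann2019} and \citet{modi2020}, discussed above. \citet{polikar2025} study the mixture model for stochastic shortest path. \citet{wu2021} allow adaptive contexts that affect only the rewards, through a known map, and show that the minimax regret is then $\wt\Theta(H\sqrt{\min\{d,S\}SAK})$. Stochastic contexts are treated by \citet{levy2023a}, \citet{deng2024} and \citet{levy2026}, and contexts that restrict the action set by \citet{chen2026}.

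General methods also apply, with a worse dependence on $S$ and $A$. A linear CMDP is a linear mixture MDP with $dS^2A$ parameters, and bounds for that model are linear in the number of parameters \citep{zhou2021,zhou2022}. Reductions to online regression \citep{foster2021,levy2023b} pay the square root of $SA$ times the number of parameters. They are therefore preferable for regret when $d$ is very large, but they give no certificates.

We use several known ideas. Variance-weighted regression appears in \citet{lattimore2015} and \citet{zhou2021}. Storing only uncertain samples is standard in selective sampling \citep{cesa2009}, and \citet{he2021} used a hierarchy of sample sets to obtain bounds that hold for all accuracies at once. Planning with upper and lower value functions follows \citet{dann2019}, the recursion with factor $1+1/H$ is due to \citet{azar2017}, and covering the optimal value functions through the context is due to \citet{wu2021}. Lemma~\ref{lem:tv} is a version of known Hellinger bounds for sequential experiments \citep{jacod2003,jayram2009,foster2021}. Adaptive covariates are known to enlarge confidence intervals in regression \citep{lattimore2023}. Our lower bound uses the coupling inequality of \citet{marton1986} and the change-of-measure argument of \citet{auer2002}.

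\section{Preliminaries}
\label{sec:pre}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|x\|$, and $\|x\|_\Lambda^2=x^\top\Lambda x$. For vectors $p,V$ indexed by states, $pV=\sum_sp(s)V(s)$. Logarithms are natural unless a base is shown. The notation $\wt O$ hides logarithms of $d,S,A,H,1/\delta$, and of $K$ or $1/\epsilon$ only when that quantity appears in the bound.

\paragraph{Linear Contextual MDPs.}
There is a set $\cS$ of $S$ states, a set of $A$ actions, an initial state $s_1$, a horizon $H$ and a set of contexts $\cC\subset\RR^d$. Under context $c$, taking action $a$ in state $s$ produces a next state and a reward in $[0,1]$. Given the past, the law of the next state and the mean reward are
\[
P_c(s'\mid s,a)=\langle\theta_{s,a,s'},c\rangle,\qquad r_c(s,a)=\langle\theta_{s,a,\sr},c\rangle .
\]
The vectors $\theta$ are unknown. In a \emph{mixture CMDP}, $\cC$ is the probability simplex, so each context mixes $d$ base MDPs. We write $V^\pi_{c,h}$ for the value of a policy $\pi$ from step $h$ under context $c$, and $V^*_{c,h},Q^*_{c,h}$ for the optimal value functions.

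\paragraph{Learning with Adaptive Contexts.}
In episode $k=1,2,\dots$, an adversary chooses $c_k\in\cC$. An adversary is any randomized rule that selects the context from the past interaction. It is chosen together with the CMDP and may depend on it. The agent sees $c_k$, announces a policy $\pi_k$ and a number $\epsilon_k$, and observes $H$ transitions and rewards under $\pi_k$. Let
\[
\gap_k=V^*_{c_k,1}(s_1)-V^{\pi_k}_{c_k,1}(s_1),\qquad \Reg(K)=\sum_{k=1}^K\gap_k .
\]

\begin{defn}[Mistakes and Certificates]
Episode $k$ is an \emph{$\epsilon$-mistake} if $\gap_k>\epsilon$. The numbers $\epsilon_k$ are \emph{certificates}. They are \emph{valid} if $\gap_k\le\epsilon_k$ for all $k$.
\end{defn}

\begin{rem}
When certificates are valid, a bound on $\#\{k:\epsilon_k>\epsilon\}$ for all $\epsilon$ controls both mistakes and regret. Our algorithm also outputs an interval of length $\epsilon_k$ that contains the value of $\pi_k$. Its guarantee is thus a mistake-IPOC bound in the sense of \citet{dann2019}.
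\end{rem}

\section{Main Algorithm}
\label{sec:alg}

We describe the estimates, then the planning step, and then the guarantees.

\paragraph{Estimation}
Fix $\delta\in(0,1/2]$. There is one \emph{level} for each $n\in\{1,2,4,\dots\}$, and level $n$ is \emph{active} in the episodes $k\ge n$. Let
\[
X_n=2dSAHn/\delta,\qquad \iota_n=\log X_n,\qquad \beta_n=20\sqrt{d\iota_n}.
\]
For each pair $(s,a)$ and each index $o\in\cS\cup\{\sr,\su\}$, level $n$ keeps a dataset, initially empty. Its entries are triples $(c_t,y_t,\sigma_t^2)$ that come from visits to $(s,a)$. For $o\in\cS$, the response $y_t$ indicates whether the next state was $o$. For $o=\sr$ it is the reward. For $o=\su$ it is the one-hot vector of the next state. In episode $k$, a dataset gives the matrix and the ridge prediction
\[
\Lambda=I+\sum_t\frac{c_tc_t^\top}{\sigma_t^2},\qquad \sum_t\frac{c_k^\top\Lambda^{-1}c_t}{\sigma_t^2}\,y_t .
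\]
For $o\ne\su$, let $\wh p(o)$ be the prediction clipped to $[0,1]$. For $o=\su$, call the prediction $p^\su\in\RR^S$. Define
\begin{equation}
\label{eq:widths}
\zeta(o)=\beta_n\|c_k\|_{\Lambda^{-1}},\qquad
\sigma^2(o)=\begin{cases}\wh p(o)+\zeta(o)&o\ne\su,\\1&o=\su,\end{cases}\qquad
\xi(o)=\frac{\zeta(o)^2}{\sigma^2(o)} .
\end{equation}
These quantities depend on $(k,n,s,a)$, which we suppress. Contexts are nonzero, so $\sigma^2(o)>0$. After the episode, its visits to $(s,a)$ are added to the dataset, with third entry $\sigma^2(o)$, if and only if
\begin{equation}
\label{eq:store}
\xi(o)\ge\beta_n^2/(nH).
\end{equation}

\paragraph{Planning}
Each level gives two ways to estimate an expectation over the next state. The first is the set of distributions
\[
\mathcal B=\{q:\ q\text{ is a distribution on }\cS,\ |q(s')-\wh p(s')|\le\zeta(s')\text{ for all }s'\}.
\]
The second uses the unweighted prediction for the states that are not too rare:
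\[
\wt p(s')=\wh p(s')+\phi(\wh p(s'))\big(p^\su(s')-\wh p(s')\big),\qquad \phi(x)=\min\{1,S^2x\}.
\]
We compute upper and lower value functions backwards from $\Vu_{H+1}=\Vl_{H+1}=0$. With $G_{h+1}=\Vu_{h+1}-\Vl_{h+1}$ and $z=\zeta(\su)$, the error bar attached to $\wt p$ is
\begin{equation}
\label{eq:bonus}
b=Hz+HS^2z\sum_{s'}\zeta(s')+z\sum_{s'}\phi(\wh p(s'))G_{h+1}(s')+H\sum_{s'}\big(1-\phi(\wh p(s'))\big)\zeta(s').
\end{equation}
For each $(s,a)$ and $V\in\{\Vu_{h+1},\Vl_{h+1}\}$, intersect over the active levels to get the intervals
\[
\mathcal I(V)=\bigcap_n\Big(\{qV:q\in\mathcal B\}\cap[\wt pV-b,\ \wt pV+b]\Big),\qquad
[\underline r,\overline r]=[0,1]\cap\bigcap_n\big[\wh p(\sr)-\zeta(\sr),\ \wh p(\sr)+\zeta(\sr)\big].
\]
Then set
\begin{equation}
\label{eq:plan}
\begin{gathered}
\overline Q_h(s,a)=\overline r+\max\mathcal I(\Vu_{h+1}),\qquad \underline Q_h(s,a)=\underline r+\min\mathcal I(\Vl_{h+1}),\\
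\pi_{k,h}(s)\in\arg\max_a\overline Q_h(s,a),\qquad \Vu_h(s)=\overline Q_h(s,\pi_{k,h}(s)),\qquad \Vl_h(s)=\underline Q_h(s,\pi_{k,h}(s)).
\end{gathered}
\end{equation}
If some interval is empty, the agent plays a fixed deterministic policy and announces $\epsilon_k=H$. A linear function can be optimized over $\mathcal B$ by sorting, so episode $k$ takes $\mathrm{poly}(d,S,A,H,\log k)$ arithmetic operations. Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[t]
\caption{Certified Learning with Adaptive Contexts}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} failure probability $\delta$;
\For{episode $k=1,2,\dots$}
\State If $k$ is a power of two, activate level $k$ with empty datasets;
\State Observe $c_k$ and compute \eqref{eq:widths} for all active levels and all $(s,a,o)$;
\For{step $h=H,\dots,1$}
\State Compute $\pi_{k,h}$, $\Vu_h$ and $\Vl_h$ by \eqref{eq:plan};
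\EndFor
\State Announce $\pi_k$, the interval $[\Vl_1(s_1),\Vu_1(s_1)]$ and its length $\epsilon_k$;
\State Play $\pi_k$ and add the observations to the datasets that satisfy \eqref{eq:store}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

We need one normalization.

\begin{asmp}
\label{asmp:norm}
Every context has $\|c\|\le1$. For all $(s,a)$ and all $f\in[0,1]^S$, we have $\|\theta_{s,a,\sr}\|\le\sqrt d$ and $\|\sum_{s'}f(s')\theta_{s,a,s'}\|\le\sqrt d$.
\end{asmp}

Every mixture CMDP satisfies the assumption, because both vectors then lie in $[0,1]^d$.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{asmp:norm} and against any adversary, with probability at least $1-\delta$ the certificates of Algorithm~\ref{alg:main} are valid and, for all $\epsilon\in(0,H]$ and all $K\ge1$,
\begin{align*}
\#\{k\ge1:\epsilon_k>\epsilon\}&\le\wt O\left(\min\left\{\frac{d^2S^2AH^2}{\epsilon^2},\ \frac{d^2SAH^3}{\epsilon^2}+\frac{d^2S^4AH^2}{\epsilon}\right\}\right),\\
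\Reg(K)\le\sum_{k=1}^K\epsilon_k&\le\wt O\left(\min\left\{dSH\sqrt{AK},\ dH^{3/2}\sqrt{SAK}+d^2S^4AH^2\right\}\right).
\end{align*}
\end{thm}

The first bound counts episodes over an infinite run, and the algorithm knows neither $\epsilon$ nor $K$. The theorem follows from the next statement.

\begin{prop}
\label{prop:main}
Let $Y_n=22000\,d^2SA\iota_n^2$. With probability at least $1-\delta$, every announced interval contains $V^{\pi_k}_{c_k,1}(s_1)$ and $V^*_{c_k,1}(s_1)$, and for every power of two $n$, fewer than $2n$ episodes have
\[
\epsilon_k>e(n):=\min\left\{41H\sqrt{SY_n/n},\ \ 39H^{3/2}\sqrt{Y_n/n}+90H^2S^3Y_n/n\right\}.
\]
\end{prop}

\section{Lower Bounds}
\label{sec:lower}

The lower bounds hold already for mixture CMDPs. They apply to randomized agents whose policies may depend on the whole history.

\begin{thm}
\label{thm:lower}
There are absolute constants $C,c_0>0$ with the following property. Let $S\ge C$, $A\ge2$, $H\ge C\log^2S$ and $d\ge C\log(SA)$. Put
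\[
d_*=\min\{d,\sqrt{SA}\},\qquad \Psi=\frac{SAH^2}{\log(SA)}\,\min\left\{S,\frac{\sqrt H}{\log S}\right\}.
\]
Fix an agent, $K\ge d^2S^2A$ and $0<\epsilon\le c_0H$. Each statement below holds for some mixture CMDP and some adversary.
\begin{enumerate}
\item[(i)] $\EE[\Reg(K)]\ge c_0\sqrt{d\,d_*\Psi K}$.
\item[(ii)] With probability at least $1/2$, the number of $\epsilon$-mistakes is at least $c_0\,d\,d_*\Psi/\epsilon^2$.
\item[(iii)] With probability at least $1/2$, at least $c_0\,d^2\Psi/\epsilon^2$ certificates exceed $\epsilon$. Here we assume that the agent's certificates are valid with probability at least $7/8$ for every mixture CMDP and every adversary.
\end{enumerate}
\end{thm}

If $H\ge S^2$, then $\Psi$ equals $S^2AH^2$ up to logarithms. Part (iii) then matches Theorem~\ref{thm:main}, and so do parts (i) and (ii) when $d\le\sqrt{SA}$. For such $d$ and shorter horizons, the regret bounds differ by $\wt O(H^{1/4})$ once $K\ge d^2S^7AH$.

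We outline the construction for $d\le\sqrt{SA}$, ignoring logarithms. The agent repeatedly chooses one of $N\approx SA$ arms. Each arm has $m\approx\min\{S,\sqrt H\}$ unknown sign vectors of length about $d$. A context selects an index in $[m]$ and a direction $v$, and an arm is better when its selected sign vector correlates with $v$. Time is divided into phases. In each phase the adversary correlates $v$ with one hidden arm, and the phase ends before the agent can find that arm. The other arms have correlation about $d^{-1/2}$ with $v$, so a phase reveals only about $d+N/d$ of the $Nmd$ unknown bits. The adversary can therefore force about $md^2$ separate searches over all $N$ arms.

\section{Conclusion}
\label{sec:con}

We gave one efficient algorithm that controls regret, mistakes and certificates in linear CMDPs with adaptive contexts. For long horizons and moderate dimension, all three guarantees are optimal up to logarithms. We have not settled every regime. For $H<S^2$ the leading terms of the regret bounds differ by up to $H^{1/4}$, and the lower-order term of our second bound is large. For $d>\sqrt{SA}$ our lower bound matches only for certificates. The generalized linear links of \citet{modi2020} also remain to be treated.

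\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori and Neu(2014)]{abbasi2014} Y.~Abbasi-Yadkori and G.~Neu. Online learning in MDPs with side information. arXiv:1406.6812, 2014.
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Cesa-Bianchi et~al.(2009)]{cesa2009} N.~Cesa-Bianchi, C.~Gentile, and F.~Orabona. Robust bounds for classification via selective sampling. \emph{ICML}, 2009.
\bibitem[Chen and Zhang(2026)]{chen2026} Z.~Chen and Z.~Zhang. Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692, 2026.
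\bibitem[Dann et~al.(2019)]{dann2019} C.~Dann, L.~Li, W.~Wei, and E.~Brunskill. Policy certificates: Towards accountable reinforcement learning. \emph{ICML}, 2019.
\bibitem[Deng et~al.(2024)]{deng2024} J.~Deng, Y.~Cheng, S.~Zou, and Y.~Liang. Sample complexity characterization for linear contextual MDPs. arXiv:2402.02700, 2024.
\bibitem[Foster et~al.(2021)]{foster2021} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Hallak et~al.(2015)]{hallak2015} A.~Hallak, D.~Di~Castro, and S.~Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
\bibitem[He et~al.(2021)]{he2021} J.~He, D.~Zhou, and Q.~Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. \emph{NeurIPS}, 2021.
\bibitem[Jacod and Shiryaev(2003)]{jacod2003} J.~Jacod and A.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
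\bibitem[Jayram(2009)]{jayram2009} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
\bibitem[Lattimore(2023)]{lattimore2023} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem[Lattimore et~al.(2015)]{lattimore2015} T.~Lattimore, K.~Crammer, and C.~Szepesv\'ari. Linear multi-resource allocation with semi-bandit feedback. \emph{NeurIPS}, 2015.
\bibitem[Levy and Mansour(2023)]{levy2023a} O.~Levy and Y.~Mansour. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. \emph{AAAI}, 2023.
\bibitem[Levy et~al.(2023)]{levy2023b} O.~Levy, A.~Cohen, A.~Cassel, and Y.~Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. \emph{ICML}, 2023.
\bibitem[Levy et~al.(2026)]{levy2026} O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.
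\bibitem[Marton(1986)]{marton1986} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem[Modi and Tewari(2020)]{modi2020} A.~Modi and A.~Tewari. No-regret exploration in contextual reinforcement learning. \emph{UAI}, 2020.
\bibitem[Modi et~al.(2018)]{modi2018} A.~Modi, N.~Jiang, S.~Singh, and A.~Tewari. Markov decision processes with continuous side information. \emph{ALT}, 2018.
\bibitem[Polikar and Cohen(2025)]{polikar2025} D.~Polikar and A.~Cohen. Regret guarantees for linear contextual stochastic shortest path. arXiv:2511.12534, 2025.
\bibitem[Wu et~al.(2021)]{wu2021} J.~Wu, V.~Braverman, and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zhou and Gu(2022)]{zhou2022} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
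\bibitem[Zhou et~al.(2021)]{zhou2021} D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Main Results}

We first deduce Theorem~\ref{thm:main} from Proposition~\ref{prop:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Validity is immediate. Let $N_\epsilon$ be the minimum in the first display of the theorem. We have $e(n)\le\epsilon$ as soon as $n\ge C'N_\epsilon\iota_n^2$, for an absolute constant $C'$. Since $\iota_n$ is logarithmic in $n$, some power of two $n=\wt O(N_\epsilon)$ satisfies this inequality. This proves the first bound.

For the second, sort $\epsilon_1,\dots,\epsilon_K$ in decreasing order. The largest is at most $H$, and those with rank in $[2n,4n)$ are at most $e(n)$. Hence $\sum_{k\le K}\epsilon_k\le H+\sum_{n\le K}2n\,e(n)$, where $n$ runs over powers of two. Substituting either term in the definition of $e(n)$ gives the claim.
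\end{proof}

\subsection{Useful Concentration Bounds}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$. We also use the following two results.

\begin{thm}[\citealp{abbasi2011}, Theorem 1]
\label{thm:sn}
Let $c_t\in\RR^d$ be predictable. Let $\eta_t$ be a martingale difference sequence that is conditionally $R$-sub-Gaussian, and let $\Lambda_T=I+\sum_{t\le T}c_tc_t^\top$. With probability at least $1-\delta'$, for all $T$,
\[
\Big\|\sum_{t\le T}c_t\eta_t\Big\|_{\Lambda_T^{-1}}^2\le2R^2\log\big(\det(\Lambda_T)^{1/2}/\delta'\big).
\]
\end{thm}

\begin{lem}
\label{lem:tv}
Let $\PP$ and $\QQ$ be laws of $(s_1,\dots,s_{H+1})$ with the same fixed $s_1$. Let $p_h$ and $q_h$ be their conditional laws of $s_{h+1}$ given $s_1,\dots,s_h$. Put
\[
D_h=\frac12\sum_{s}\big(\sqrt{p_h(s)}-\sqrt{q_h(s)}\big)^2,\qquad \Gamma=\sum_{h=1}^HD_h,\qquad x=\EE_\PP\min\{1,\Gamma\}.
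\]
Then $\TV(\PP,\QQ)\le10\sqrt x$.
\end{lem}

\begin{proof}
Let $q'_h=q_h$ if $D_1+\dots+D_h\le1/2$, and $q'_h=p_h$ otherwise. Define $\QQ'$, $D'_h$ and $\Gamma'$ from these kernels, so that $\Gamma'\le\min\{\Gamma,1/2\}$. The laws $\QQ$ and $\QQ'$ agree on every sequence with $\Gamma\le1/2$. Therefore
\[
\TV(\QQ,\QQ')\le\QQ'(\Gamma>1/2)\le2x+\TV(\PP,\QQ').
\]
Expectations below are under $\PP$. Let $Z=\prod_h\sqrt{q'_h(s_{h+1})/p_h(s_{h+1})}$ and $u=1-\EE Z$. Since $\EE Z^2\le1$, we have $\EE(Z-1)^2\le2u$. The $h$-th factor of $Z$ has conditional mean $1-D'_h$, so
\[
1=\EE\frac{Z}{\prod_h(1-D'_h)}\le\EE\big[Z(1+2\Gamma')\big].
\]
By Cauchy--Schwarz and $\EE\Gamma'^2\le x/2$, we get $u\le2\EE\Gamma'+2\EE[(Z-1)\Gamma']\le2x+2\sqrt{ux}$. Thus $\sqrt u\le(1+\sqrt3)\sqrt x$. As $\EE Z$ is the Hellinger affinity of $\PP$ and $\QQ'$, we have $\TV(\PP,\QQ')\le\sqrt{2u}\le4\sqrt x$. Altogether $\TV(\PP,\QQ)\le8\sqrt x+2x\le10\sqrt x$.
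\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix a level $n$ and drop it from $X,\iota,\beta,Y$. Note that $X\ge4$, $\iota\ge1$ and $\beta\ge20$. For a given episode $k\ge n$ and pair $(s,a)$, write $p(s')=P_{c_k}(s'\mid s,a)$ and $p(\sr)=r_{c_k}(s,a)$. We measure uncertainty by
\[
\omega(s,a)=\xi(\su)+\xi(\sr)+\frac1S\sum_{s'}\xi(s'),\qquad
U_k=\min\Big\{\frac1S,\ \sum_{h=1}^H\omega(s_h,a_h)\Big\},
\]
where the last sum runs along the trajectory of episode $k$. Let $\bar U_k$ be the expectation of $U_k$ given the past and $c_k$. We show that $\bar U_k$ is rarely large and that it controls $\epsilon_k$.

\begin{lem}
\label{lem:potential}
Every dataset of level $n$ always has at most $X^3$ entries and satisfies $\Lambda\preceq X^4I$. For every set $\mathcal K$ of at most $n$ episodes in which the level is active, $\sum_{k\in\mathcal K}U_k\le27\beta^2dSA\iota$.
\end{lem}

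\begin{proof}
For $o\ne\su$ we have $\xi\le\zeta\le\sigma^2$. So by \eqref{eq:store}, every stored entry has $\sigma^2\ge1/(nH)$. This also holds for $o=\su$. A dataset with $T$ entries therefore has $\Lambda\preceq(1+TnH)I$.

An episode that stores $v\le H$ visits increases $\log\det\Lambda$ by $\log(1+v\xi/\beta^2)\ge v/(2nH)$. Hence
\[
T/(2nH)\le d\log(1+TnH)\le d\sqrt{TnH}.
\]
This gives $T\le4d^2(nH)^3\le X^3$, $\Lambda\preceq X^4I$ and $\log\det\Lambda\le4d\iota$.

Fix $o$ and let $\Xi_k(o)$ be the sum of $\xi(o)$ along the trajectory of episode $k$. Visits that are not stored contribute at most $\beta^2/n$ to it. A pair with $v$ stored visits contributes $v\xi$, and $\min\{1,v\xi\}\le2\beta^2\log(1+v\xi/\beta^2)$. Summing over episodes and pairs gives
\[
\sum_{k\in\mathcal K}\min\{1,\Xi_k(o)\}\le\beta^2+2\beta^2SA\cdot4d\iota\le9\beta^2dSA\iota .
\]
Finally, $U_k\le\min\{1,\Xi_k(\su)\}+\min\{1,\Xi_k(\sr)\}+\frac1S\sum_{s'}\min\{1,\Xi_k(s')\}$.
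\end{proof}

\begin{lem}
\label{lem:count}
With probability at least $1-X^{-3}$, fewer than $n$ episodes $k\ge n$ have $\bar U_k>Y/n$.
\end{lem}

\begin{proof}
Let $\mathcal K$ consist of the first $n$ such episodes, or of all of them if there are fewer. Whether $k\in\mathcal K$ is determined before the trajectory of episode $k$ is drawn. Since $U_k\in[0,1]$, the conditional mean of $e^{-U_k}$ is at most $e^{-\bar U_k/2}$. By Ville's inequality and Lemma~\ref{lem:potential}, with probability at least $1-X^{-3}$,
\[
\sum_{k\in\mathcal K}\bar U_k\le2\sum_{k\in\mathcal K}U_k+6\iota\le21600\,d^2SA\iota^2+6\iota\le Y .
\]
This is impossible if $|\mathcal K|=n$.
\end{proof}

The next two lemmas justify the confidence intervals.

\begin{lem}
\label{lem:weighted}
With probability at least $1-2S^2AX^{-3}$, we have $|\wh p(o)-p(o)|\le\zeta(o)$ for all $k\ge n$, all $(s,a)$ and all $o\in\cS\cup\{\sr\}$.
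\end{lem}

\begin{proof}
Fix one of these datasets, of which there are at most $2S^2A$, and let $\theta$ be its parameter. Put $\eta_t=y_t-\langle\theta,c_t\rangle$ and $Z=\sum_tc_t\eta_t/\sigma_t^2$. The error of the unclipped prediction is $c_k^\top\Lambda^{-1}(Z-\theta)$, and $\|\theta\|_{\Lambda^{-1}}\le\sqrt d\le\beta/20$. It suffices to show that $\|Z\|_{\Lambda^{-1}}\le0.6\beta$ at the start of every episode.

For a fixed $v\in\RR^d$ and each stored entry, let
\[
M_t=\frac{\langle v,c_t\rangle\eta_t}{\sigma_t^2}\,\one\big\{|\langle v,c_t\rangle|\le\sigma_t^2,\ \langle\theta,c_t\rangle\le\sigma_t^2\big\}.
\]
The decision to store the entry and the value $\sigma_t^2$ are fixed before $y_t$ is drawn. Since $y_t\in[0,1]$, its conditional variance is at most its mean. So $M_t$ is a martingale difference with $|M_t|\le1$ and conditional variance at most $\langle v,c_t\rangle^2/\sigma_t^2$. Because $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_t(M_t-\langle v,c_t\rangle^2/\sigma_t^2)$ is a supermartingale.

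Take an $X^{-2}$-net of the Euclidean ball of radius $\beta$. Since $\beta\le20X$, it can be chosen with at most $(3\beta X^2)^d\le X^{6d}$ points. By Ville's inequality, with probability at least $1-X^{-3}$, at the start of every episode and for every net point $v$,
\begin{equation}
\label{eq:ville}
\sum_tM_t\le\|v\|_\Lambda^2+9d\iota .
\end{equation}

On this event we use induction over episodes. By the induction hypothesis, every stored entry has $\langle\theta,c_t\rangle\le\sigma_t^2$. Let $\Lambda_t\preceq\Lambda$ be the matrix that was used to define $\sigma_t^2$. If $\|v\|_\Lambda\le\beta$, then $|\langle v,c_t\rangle|\le\beta\|c_t\|_{\Lambda_t^{-1}}\le\sigma_t^2$. For such $v$ all the indicators equal one, and $\sum_tM_t=\langle v,Z\rangle$.

Suppose $Z\ne0$, and let $v$ be the net point closest to $v_0=(\beta/4)\Lambda^{-1}Z/\|Z\|_{\Lambda^{-1}}$. Lemma~\ref{lem:potential} gives $\|v-v_0\|_\Lambda\le1\le\beta/20$. Hence $\|v\|_\Lambda\le0.3\beta$ and $\langle v,Z\rangle\ge0.2\beta\|Z\|_{\Lambda^{-1}}$. Now \eqref{eq:ville} gives $\|Z\|_{\Lambda^{-1}}\le0.45\beta+45d\iota/\beta\le0.6\beta$.
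\end{proof}

\begin{lem}
\label{lem:unweighted}
For a pair $(s,a)$, let $f_{c,h}(s')=\phi(P_c(s'\mid s,a))\,V^*_{c,h+1}(s')/H$. Let $\mathcal F$ consist of these functions, for $c\in\cC$ and $h\in[H]$, together with the indicators of single states. With probability at least $1-X^{-3}$, we have $|(p^\su-p)f|\le\zeta(\su)$ for all $k\ge n$, all $(s,a)$ and all $f\in\mathcal F$.
\end{lem}

\begin{proof}
For $f\in[0,1]^S$, let $\theta_f=\sum_{s'}f(s')\theta_{s,a,s'}$ and $Z_f=\sum_tc_t(y_tf-\langle\theta_f,c_t\rangle)$. Then $(p^\su-p)f=c_k^\top\Lambda^{-1}(Z_f-\theta_f)$ and $\|\theta_f\|\le\sqrt d$.

Assumption~\ref{asmp:norm} and backward induction give $\|V^*_{c,h}-V^*_{c',h}\|_\infty\le H^2\sqrt d\,\|c-c'\|$. Therefore
\[
\|f_{c,h}-f_{c',h}\|_\infty\le(S^2+H)\sqrt d\,\|c-c'\|\le X^3\|c-c'\| .
\]
Restrict $c$ to an $X^{-5}$-net inside $\cC$ with at most $X^{6d}$ points. Over all pairs $(s,a)$, this leaves at most $X^{6d+2}$ functions. Apply Theorem~\ref{thm:sn} to each, with $R=1/2$ and $\delta'=X^{-6d-5}$. With probability at least $1-X^{-3}$, all of them always satisfy $\|Z_f\|_{\Lambda^{-1}}^2\le\frac12(2d\iota+11d\iota)$.

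For any coefficients $\alpha_t$ we have $\|\sum_tc_t\alpha_t\|_{\Lambda^{-1}}^2\le\sum_t\alpha_t^2$, and there are at most $X^3$ entries. So changing $f$ by $X^{-2}$ in sup norm changes $\|Z_f\|_{\Lambda^{-1}}$ by at most $2X^{-2}X^{3/2}\le1$. Every $f\in\mathcal F$ thus satisfies $\|Z_f-\theta_f\|_{\Lambda^{-1}}\le3\sqrt{d\iota}+1+\sqrt d\le\beta$.
\end{proof}

\begin{defn}[Good Event]
Let $E$ be the event that the conclusions of Lemmas~\ref{lem:count}, \ref{lem:weighted} and \ref{lem:unweighted} hold at every level.
\end{defn}

Level $n$ fails with probability at most $4S^2AX_n^{-3}\le\delta/(8n)$, so $\Pr[E]\ge1-\delta$. On $E$, every $o\ne\su$ satisfies $\zeta^2=\xi(\wh p+\zeta)\le\xi(p+2\zeta)$. Solving these two quadratic relations gives
\begin{equation}
\label{eq:zeta}
\zeta(o)\le\sqrt{\wh p(o)\xi(o)}+\xi(o),\qquad \zeta(o)\le\sqrt{p(o)\xi(o)}+2\xi(o).
\end{equation}

\begin{lem}
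\label{lem:valid}
On $E$, no interval is empty, and $0\le\Vl_h\le V^{\pi_k}_{c_k,h}\le V^*_{c_k,h}\le\Vu_h\le H-h+1$ for all $k$ and $h$. Moreover, $|(\wt p-p)V|\le b$ for $V\in\{\Vu_{h+1},\Vl_{h+1}\}$ at every active level.
\end{lem}

\begin{proof}
Suppose the chain of inequalities holds at step $h+1$, and write $V^*=V^*_{c_k,h+1}$. With all sums running over next states,
\begin{align*}
(\wt p-p)V={}&\sum\phi(p)(p^\su-p)V^*+\sum\big(\phi(\wh p)-\phi(p)\big)(p^\su-p)V^*\\
&+\sum\phi(\wh p)(p^\su-p)(V-V^*)+\sum\big(1-\phi(\wh p)\big)(\wh p-p)V .
\end{align*}
The first sum is $H(p^\su-p)f_{c_k,h}$, which is at most $Hz$ in absolute value by Lemma~\ref{lem:unweighted}. Coordinatewise, we have $|p^\su-p|\le z$, $|\wh p-p|\le\zeta$, $|\phi(\wh p)-\phi(p)|\le S^2\zeta$ and $|V-V^*|\le G_{h+1}$. So the four sums are bounded in absolute value by the four terms of \eqref{eq:bonus}.

Since also $p\in\mathcal B$, we have $pV\in\mathcal I(V)\subset[\min V,\max V]$. In addition, $p(\sr)\in[\underline r,\overline r]\subset[0,1]$. The Bellman equations and \eqref{eq:plan} now give the chain at step $h$.
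\end{proof}

We bound the certificate in two ways.

\begin{lem}
\label{lem:long}
On $E$, every $k\ge n$ satisfies $\epsilon_k\le41H\sqrt{S\bar U_k}$.
\end{lem}

\begin{proof}
The number $\max\mathcal I(\Vu_{h+1})$ equals $q\Vu_{h+1}$ for some $q$ in the set $\mathcal B$ of level $n$. Hence $\Vu_1(s_1)$ is the value of $\pi_k$ in an MDP with rewards $\overline r\in[0,1]$ and step-dependent transitions taken from these sets.

Both $p(s')$ and $q(s')$ lie in $[\ell,\sigma^2(s')]$, where $\ell=\max\{0,\wh p(s')-\zeta(s')\}$. So
\[
\big(\sqrt{p(s')}-\sqrt{q(s')}\big)^2\le\frac{(\sigma^2(s')-\ell)^2}{\sigma^2(s')}\le4\xi(s').
\]
In the notation of Lemma~\ref{lem:tv}, $D_h\le2S\omega(s_h,a_h)$ and $\min\{1,\Gamma\}\le2SU_k$. The trajectory laws of $\pi_k$ in the two MDPs are therefore within $10\sqrt{2S\bar U_k}$ in total variation.

By \eqref{eq:zeta}, $\overline r-\underline r\le\min\{1,2\zeta(\sr)\}\le6\sqrt\omega$. Along a trajectory these differences sum to at most $\min\{H,6H(\sum_h\omega(s_h,a_h))^{1/2}\}\le6H\sqrt{SU_k}$. By Jensen's inequality,
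\[
\Vu_1(s_1)-V^{\pi_k}_{c_k,1}(s_1)\le(10\sqrt2+6)H\sqrt{S\bar U_k}.
\]
The same argument bounds $V^{\pi_k}_{c_k,1}(s_1)-\Vl_1(s_1)$.
\end{proof}

\begin{lem}
\label{lem:short}
On $E$, every $k\ge n$ satisfies $\epsilon_k\le39H^{3/2}\sqrt{\bar U_k}+90H^2S^3\bar U_k$.
\end{lem}

\begin{proof}
Consider a pair with $\omega\le1$. We bound the four terms of \eqref{eq:bonus}, using $z\le\sqrt\omega$ and $\sum_{s'}\xi(s')\le S\omega$.
\begin{itemize}
\item The first term is at most $H\sqrt\omega$.
\item By \eqref{eq:zeta} and Cauchy--Schwarz, $\sum_{s'}\zeta(s')\le\sqrt{S\omega}+2S\omega\le3S\sqrt\omega$. The second term is at most $3HS^3\omega$.
\item Coordinatewise, $\phi(\wh p)\le\phi(p)+S^2\zeta$ and $z\phi(p)\le zS\sqrt p\le p/(4H)+HS^2z^2$. The third term is at most $pG_{h+1}/(4H)+H^2S^3\omega+3HS^3\omega$.
\item Only states with $\wh p(s')<S^{-2}$ enter the fourth term. For them, \eqref{eq:zeta} gives $\zeta\le\sqrt\xi/S+\xi$. The fourth term is at most $H\sqrt\omega+HS\omega$.
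\end{itemize}
Thus $b\le pG_{h+1}/(4H)+2H\sqrt\omega+8H^2S^3\omega$. If the pair is $(s,\pi_{k,h}(s))$, then Lemma~\ref{lem:valid} gives
\[
G_h(s)\le(\overline r-\underline r)+pG_{h+1}+4b\le\Big(1+\frac1H\Big)pG_{h+1}+14H\sqrt\omega+32H^2S^3\omega .
\]

Write $\omega_h=\omega(s_h,a_h)$. Let $\tau$ be the first $h$ with $\omega_1+\dots+\omega_h>1/S$, and let $\tau=H+1$ if there is none. This is a stopping time for the sequence of states. We have
\[
\sum_{h<\tau}\omega_h\le U_k,\qquad \sum_{h<\tau}\sqrt{\omega_h}\le\sqrt{HU_k},\qquad G_\tau(s_\tau)\le H\one\{\tau\le H\}\le HSU_k .
\]
Unroll the recursion up to $\tau$, and use $(1+1/H)^H\le\mathrm e$ and Jensen's inequality. This yields
\[
\epsilon_k=G_1(s_1)\le\mathrm e\Big(14H^{3/2}\sqrt{\bar U_k}+33H^2S^3\bar U_k\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Work on $E$. Lemma~\ref{lem:valid} gives the claim about the intervals. Fewer than $n$ episodes have $k<n$. By Lemma~\ref{lem:count}, fewer than $n$ of the others have $\bar U_k>Y_n/n$. In every remaining episode, Lemmas~\ref{lem:long} and \ref{lem:short} give $\epsilon_k\le e(n)$.
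\end{proof}

\section{Proof of the Lower Bounds}

We write $\dist$ for the Hamming distance and use the following theorem.

\begin{thm}[\citealp{marton1986}]
\label{thm:marton}
Let $\nu$ be a distribution on $\{\pm1\}^D$ and let $\mathrm{Unif}$ be the uniform one. There is a coupling of $w\sim\nu$ and $v\sim\mathrm{Unif}$ with $\EE\,\dist(w,v)\le\sqrt{D\,\KL(\nu\|\mathrm{Unif})/2}$.
\end{thm}

\subsection{The Hard Instances}

\paragraph{Parameters.}
Let $\Delta=\lfloor\log_2(S/4)\rfloor+1$ and $N=2^{\Delta-1}A$, so that $SA/8\le N\le SA$. Let $m=2^B$ be the largest power of two that is at most $\min\{S/4,\sqrt H/(32\Delta)\}$. Put $\rho=\Delta/(16H)$ and $\lambda=1+\log(2Nm)$. Set
\[
D=\begin{cases}\min\{\lfloor d/4\rfloor,\lfloor\sqrt N\rfloor\}&\text{for parts (i) and (ii)},\\ \lfloor d/4\rfloor&\text{for part (iii)},\end{cases}
\qquad J=\Big\lfloor\frac d{4D}\Big\rfloor,\qquad M=\Big\lceil\frac{mJD^2}{20000\lambda}\Big\rceil .
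\]
For $C$ large enough, $1\le B<\Delta$, $B\le d/4$, $N\ge32000$ and $2Nm\,e^{-D/32}\le0.01$. From $m^2\Delta^2\le H/1024$ we get
\begin{equation}
\label{eq:small}
4Bm^2\rho\le1,\qquad 4Bm\le H/640 .
\end{equation}
Finally, let $\gamma\in(0,1/2]$ and an integer $L\ge1$ satisfy
\begin{equation}
\label{eq:L}
L\gamma^2\le10^{-8}N .
\end{equation}

\paragraph{States and rewards.}
The initial state is the root of a complete binary tree with $\Delta$ layers. At an internal node, the first action moves left and every other action moves right. An \emph{arm} is a pair of a leaf and an action, and taking that action is a \emph{pull}. There are $N$ arms, and an episode contains at most $H/\Delta$ pulls.

For each $i\in\{0,1\}^B$ there are two further states, $i^+$ and $i^-$. State $i^-$ always leads to the root. The reward is $0$ in the tree and $1$ outside it. This uses at most $S$ states, and any remaining states are unreachable.

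\paragraph{Base MDPs.}
An instance is a collection $w$ of \emph{blocks} $w_{\alpha,i,g}\in\{\pm1\}^D$, one for each arm $\alpha$, each $i\in\{0,1\}^B$ and each $g\in[J]$. There are two kinds of base MDPs. In both, a pull leads to the root with whatever probability is not assigned below.
\begin{itemize}
\item For $l\in[B]$ and $x\in\{0,1\}$, there is a base MDP $(l,x)$. A pull leads to each of $i^+$ and $i^-$ with probability $\one\{i_l\ne x\}/(2m)$. State $i^+$ leads to the root if $i_l\ne x$, and to itself otherwise.
\item For $g\in[J]$, $l\in[D]$ and $x\in\{\pm1\}$, there is a base MDP $(g,l,x)$. Pulling $\alpha$ leads to $i^\pm$ with probability $2\rho(1\pm\gamma x\,w_{\alpha,i,g}(l))$. State $i^+$ leads to itself.
\end{itemize}
These are valid transition laws by \eqref{eq:small}. There are $2B+2JD\le d$ base MDPs, and we fill any remaining coordinates with copies.

\paragraph{Contexts.}
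Let $j\in\{0,1\}^B$, $g\in[J]$ and $v\in\{\pm1\}^D$. The context $(j,g,v)$ puts weight $1/(2B)$ on each $(l,j_l)$ and weight $1/(2D)$ on each $(g,l,v_l)$. Under this context,
\begin{equation}
\label{eq:pull}
P(i^\pm\mid\alpha)=\frac{\dist(i,j)}{4Bm}+\rho(1\pm\gamma\mu_{\alpha,i}),\qquad \mu_{\alpha,i}=\frac{\langle w_{\alpha,i,g},v\rangle}D .
\end{equation}
State $i^+$ returns to the root with probability $\dist(i,j)/(2B)$ per step. In particular, $j^+$ is absorbing. The probability that a pull leads to the root does not depend on $w$.

\begin{lem}
\label{lem:gap}
Fix a context $(j,g,v)$ and an arm $\alpha^*$. Suppose that $\mu_{\alpha^*,j}\ge1/2$ and that $\mu_{\alpha,j}\le1/4$ for all $\alpha\ne\alpha^*$. If a policy pulls $\alpha^*$ at most $H/(160\Delta)$ times in expectation, then its suboptimality exceeds $\epsilon_\gamma:=\gamma H/(2\cdot10^6)$.
\end{lem}

\begin{proof}
\emph{Every policy makes many pulls.} Let $n_1=\lfloor H/(20\Delta)\rfloor\ge H/(40\Delta)$. Start any policy at the root, and extend it arbitrarily beyond the horizon. After a pull, count the steps spent outside the tree before returning, and count zero if the pull leads to $j^+$. By \eqref{eq:pull} and \eqref{eq:small}, this count has conditional mean at most
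\[
1+\sum_{i\ne j}\Big(\frac{\dist(i,j)}{4Bm}+2\rho\Big)\frac{2B}{\dist(i,j)}\le\frac32+4Bm\rho\le2\le\Delta .
\]
By Markov's inequality, the first $n_1$ counts sum to at most $4n_1\Delta$ with probability at least $3/4$. One of the first $n_1$ pulls leads to $j^+$ with probability at most $2\rho n_1\le1/4$. So with probability at least $1/2$, the policy makes $n_1$ pulls within $5n_1\Delta\le H/4$ steps.

\emph{Early pulls of other arms are costly.} Let $W_h$ be the smallest expected number of steps spent in the tree when starting from the root at step $h$, with $W_h=0$ for $h>H$. The transitions do not depend on the step, so $0\le W_h-W_{h+1}\le1$. Let $h\le H/4$. By the previous paragraph,
\[
V^*_{h+1}(j^+)-V^*_{h+1}(j^-)=W_{h+2}\ge\Delta n_1/2\ge H/80 .
\]
For $i\ne j$, let $T\ge1$ be the time needed to leave $i^+$. It has mean at most $2B$, so
\[
V^*_{h+1}(i^+)-V^*_{h+1}(i^-)=W_{h+2}-\EE W_{h+1+T}\in[0,2B].
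\]
By \eqref{eq:pull} and \eqref{eq:small}, every $\alpha\ne\alpha^*$ satisfies
\begin{align*}
Q^*_h(\alpha^*)-Q^*_h(\alpha)&=\rho\gamma\sum_i(\mu_{\alpha^*,i}-\mu_{\alpha,i})\big(V^*_{h+1}(i^+)-V^*_{h+1}(i^-)\big)\\
&\ge\rho\gamma\Big(\frac H{320}-4Bm\Big)\ge\frac{\gamma\Delta}{10240}.
\end{align*}

\emph{Summing the costs.} The suboptimality of a policy is the expected sum of the nonnegative terms $V^*_h(s_h)-Q^*_h(s_h,a_h)$. Along a path from the root to a pull of $\alpha$ at step $h$, these terms telescope to $V^*_{h-\Delta+1}(\mathrm{root})-Q^*_h(\alpha)\ge Q^*_h(\alpha^*)-Q^*_h(\alpha)$. The expected number of pulls in the first $H/4$ steps is at least $H/(80\Delta)$, and arms other than $\alpha^*$ account for at least $H/(160\Delta)$ of them. The suboptimality is therefore at least $\gamma H/(160\cdot10240)>\epsilon_\gamma$.
\end{proof}

\subsection{The Adversary}

Draw $w$ uniformly at random. The adversary plays $M$ phases of $L$ episodes each, with one context per phase. At the start of a phase it draws a \emph{label} $(\alpha^*,j,g)$ uniformly and independently of everything else. We call $w^*=w_{\alpha^*,j,g}$ the \emph{marked block}. The context is $(j,g,v)$, where $v$ is drawn in one of two ways.
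\begin{itemize}
\item In a \emph{plain} phase, $v$ is uniform and independent of everything else.
\item In a \emph{planted} phase, let $\nu$ be the posterior law of the marked block given the record, defined next. Take the coupling of Theorem~\ref{thm:marton} for $\nu$, and draw $v$ from its conditional law given the true value of $w^*$.
\end{itemize}
The \emph{record} $\mathcal R_t$ before phase $t$ consists of the agent's random seed, all earlier labels, contexts and trajectories, and the values of the marked blocks of earlier planted phases. Given the rest of the record, the posterior of $w$ does not depend on the seed, so the adversary does not need to see it.

For parts (i) and (ii), all phases are planted. For part (iii), all phases are plain.

\begin{lem}
\label{lem:info}
Given $\mathcal R_t$, the blocks are independent. For $t\le M$, the mutual information satisfies $I(w;\mathcal R_t)\le10^{-4}NmJD$.
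\end{lem}

\begin{proof}
The likelihood of a record is a product of factors, each of which depends on at most one block. For transitions this follows from \eqref{eq:pull}. The draw of $v$ and the recorded value of $w^*$ involve only the marked block. The prior is a product measure, so the posterior is one too.

It follows that in a phase of either kind, given the record and the label, $v$ is uniform and independent of the unmarked blocks. Let $\bar\mu$ be the largest $|\mu_{\alpha,i}|$, where we exclude $(\alpha^*,j)$ if the phase is planted. Hoeffding's inequality and integration give
\begin{equation}
\label{eq:mu}
\Pr[\bar\mu>x]\le2Nm\,e^{-Dx^2/2},\qquad \EE\bar\mu^2\le2\lambda/D .
\end{equation}

We bound the information added by one phase using the chain rule. The label adds none. In a plain phase, $v$ adds none. In a planted phase, $w^*$ adds at most $D\log2$, and after that $v$ adds none. Planted phases occur in the record only when $D\le\sqrt N$, so this contribution is at most $N/D$.

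The information added by the trajectories is at most the expected divergence from their true law to any law determined by what is already recorded. Take the law obtained by replacing with zero every $\mu_{\alpha,i}$ that enters $\bar\mu$. Bounding $\KL$ by $\chi^2$ and using \eqref{eq:pull} and \eqref{eq:small}, one pull contributes at most
\[
2\rho^2\gamma^2\bar\mu^2\Big(\frac1\rho+4Bm^2\Big)\le4\rho\gamma^2\bar\mu^2 .
\]
A phase has at most $LH/\Delta$ pulls. By \eqref{eq:mu} and \eqref{eq:L}, the trajectories add at most $L\gamma^2\lambda/(2D)\le N\lambda/D$. Hence $I(w;\mathcal R_t)\le2(M-1)N\lambda/D\le10^{-4}NmJD$.
\end{proof}

\begin{lem}
\label{lem:phase}
Fix $t\le M$ and run the first $t-1$ phases as above. Let $\PP$ and $\QQ$ be the laws obtained when phase $t$ is planted and plain, respectively.
\begin{enumerate}
\item[(a)] The joint laws of $\mathcal R_t$ and the label, context and trajectories of phase $t$ under $\PP$ and $\QQ$ are within $10^{-4}$ in total variation.
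\item[(b)] Under $\PP$, the expected number of $\epsilon_\gamma$-mistakes in phase $t$ is at least $15L/16$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T^*\le LH/\Delta$ be the number of pulls of $\alpha^*$ in the phase. Under $\QQ$, the arm $\alpha^*$ is uniform and independent of the trajectories, so $\EE_\QQ T^*\le LH/(\Delta N)$.

(a) By Lemma~\ref{lem:info}, the record, the label, $v$ and the unmarked blocks have the same joint law under $\PP$ and $\QQ$. Condition on them. The marked block affects only the probabilities of $j^\pm$ after a pull of $\alpha^*$. For any two values of this block, the divergence of one such pull is at most $2(2\rho\gamma)^2/(\rho/2)=16\rho\gamma^2$. By joint convexity and the chain rule, the divergence from $\QQ$ to $\PP$ on the listed variables is at most
\[
16\rho\gamma^2\,\EE_\QQ T^*\le L\gamma^2/N\le10^{-8}.
\]
Pinsker's inequality gives (a).

(b) The posterior is a product and the label is uniform, so
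\[
\EE\,\KL(\nu\|\mathrm{Unif})=\frac{I(w;\mathcal R_t)}{NmJ}\le10^{-4}D .
\]
Theorem~\ref{thm:marton}, with the inequalities of Jensen and Markov, gives
\[
\PP(\mu_{\alpha^*,j}<1/2)=\PP\big(\dist(w^*,v)>D/4\big)\le4\sqrt{10^{-4}/2}\le0.03 .
\]
By \eqref{eq:mu}, $\PP(\bar\mu>1/4)\le0.01$. So the hypothesis of Lemma~\ref{lem:gap} on the context fails with probability at most $0.04$.

When that hypothesis holds, the policy of any episode that is not an $\epsilon_\gamma$-mistake pulls $\alpha^*$ more than $H/(160\Delta)$ times in expectation. By (a), $\EE_\PP T^*\le(LH/\Delta)(1/N+10^{-4})$. The expected number of episodes in the phase that are not $\epsilon_\gamma$-mistakes is thus at most
\[
0.04L+\frac{160\Delta}H\,\EE_\PP T^*\le L(0.04+0.005+0.016)\le L/16.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $JD\ge d/8$, $\lambda=O(\log(SA))$ and $m=\Omega(\min\{S,\sqrt H/\log S\})$. Hence $MNH^2=\Omega(dD\Psi)$. Here $D=\Omega(d_*)$ in parts (i) and (ii), and $D=\Omega(d)$ in part (iii).

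(i) We have $K\ge d^2S^2A\ge MN$. Take $L=\lfloor K/M\rfloor\ge N$ and $\gamma=10^{-4}\sqrt{N/L}$, so that \eqref{eq:L} holds. Gaps are nonnegative. By Lemma~\ref{lem:phase}(b), the expected regret averaged over $w$ is at least
\[
\tfrac{15}{16}ML\epsilon_\gamma=\Omega\big(H\sqrt{MNK}\big).
\]
Some fixed $w$ attains at least this average.

(ii) Take $\gamma=2\cdot10^6\epsilon/H$, so that $\epsilon_\gamma=\epsilon$, and take $L=\lfloor10^{-8}N/\gamma^2\rfloor$. For $c_0$ small enough, $\gamma\le1/2$ and $L\ge1$. Then $ML=\Omega(dD\Psi/\epsilon^2)$. By Lemma~\ref{lem:phase}(b), there is a $w$ for which, in expectation, at most $ML/4$ of the first $ML$ episodes are not $\epsilon$-mistakes. By Markov's inequality, there are at least $ML/2$ such mistakes with probability at least $1/2$.

(iii) Choose $\gamma$ and $L$ as in (ii), and fix $t\le M$. For each $w$, playing $t-1$ plain phases and then a planted one is a legitimate adversary. So under $\PP$ the certificates are valid with probability at least $7/8$. When they are valid, every $\epsilon$-mistake has $\epsilon_k>\epsilon$. By Lemma~\ref{lem:phase}(b), the number of certificates above $\epsilon$ in phase $t$ has mean at least $(15/16-1/8)L$ under $\PP$.

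This number is at most $L$ and is a function of the variables in Lemma~\ref{lem:phase}(a). Its mean under $\QQ$ is therefore at least $(13/16-10^{-4})L\ge3L/4$. This holds for every phase of the run in which all phases are plain. We conclude as in (ii), by fixing $w$ and applying Markov's inequality.
\end{proof}

\end{document}
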